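# Polynomial Counting Without a Marked Node: Mean Message Passing Neural Networks with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Neural Networks (MPNN) with mean aggregation can check arbitrary global polynomial counting constraints if one node of the input is marked. Without a mark they cannot even tell one red node from two. We ask whether random node features can replace the mark, with one network for graphs of all sizes. For every fixed error probability they can: three mean layers and one random real per node elect a marked node in any graph. A fixed number of random bits per node does not suffice. If the error has to vanish as the graph grows, we obtain an exact characterisation. A property of label counts is then decidable if and only if, on all large graphs, it is definable in the homogeneous global fragment of Peano modal logic.

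## 1 Introduction

The counting power of Message Passing Neural Networks (MPNN) is usually measured by modal logics with thresholds (Barceló et al. 2020) or linear arithmetic (Benedikt et al. 2024; Nunn et al. 2024). Sälzer, Bergsträßer and Lin (2026) introduced Peano modal logic (PML), which allows polynomial constraints. They showed that mean MPNN recognise its global fragment $\mathrm{PML}^\top$ when one node carries a colour of its own.

This mark supplies a unit. Averages only reveal proportions, and the proportion of marked nodes in a graph of size $n$ is $1/n$. Without a mark, a homogeneous inequality can still be checked, but *there are at least two red nodes* cannot.

Those authors justify marking as a preprocessing step and point to random node initialisation as a related one. This suggests a question: *can random features take the place of the mark?*

The usual argument that random features act as identifiers does not answer it. That argument separates features using a network chosen for a given bound on $n$. Here one network has to serve all sizes, and $n$ is exactly what it lacks.

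We show that the answer depends on the error requirement.

| Randomness per node | Error | Power of mean MPNN without a mark |
|---|---|---|
| one real | any fixed $\varepsilon>0$ | elect a mark; decide all of $\mathrm{PML}^\top$ (Th. 1, Th. 2) |
| finitely many bits | any fixed $\varepsilon<1/2$ | not all of $\mathrm{PML}^\top$ (Th. 3) |
| one or finitely many reals | tends to $0$ with $n$ | among counting properties, exactly the homogeneous fragment $\mathrm{PML}^{\top,\mathcal H}$, up to small graphs (Th. 4) |

The positive result uses the fluctuation of an average to estimate $1/n$ up to a constant factor. This estimate is good enough to isolate one node, and from then on the network counts exactly.

Our main result is the characterisation in the last row. We show that, with constant probability, any mean MPNN performs a computation that can be described by polynomial inequalities and that also occurs with constant probability on a graph twice as large. The homogeneous fragment, introduced as a syntactic restriction, thus describes precisely what mean aggregation can count with high probability.

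**Conditions.** We make no assumption on the input graphs. Weights are rational, arithmetic is exact, and features are uniformly distributed. The constructions use only global mean aggregation. The lower bounds use only edgeless graphs, so they hold for every choice of local aggregation.

**Organization.** Section 2 fixes the definitions. Section 3 treats bounded error, Section 4 treats vanishing error, and Section 5 concludes. Three auxiliary lemmas are proved in Appendix A.

### 1.1 Related Work

The closest work is that of Sälzer, Bergsträßer and Lin (2026). We use their logic and their method of multiplying by repeated averaging. The method also appears in the characterisation of semialgebraic counting by transformers (Sälzer, Köcher, Kozachinskiy, Zetzsche and Lin 2026), where an end marker serves as the unit. Deterministic mean aggregation is further studied by Rosenbluth, Tönshoff and Grohe (2023) and by Schönherr and Lutz (2025).

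Sato, Yamada and Kashima (2021) and Abboud et al. (2021) analyse random features, and the latter prove universality for each bound on the graph size. Grohe (2024) relates families of such networks to threshold circuits. Nerem et al. (2026) study random-feature MPNN across graph sizes. Soeteman et al. (2026) consider networks that must be correct for every assignment of distinct identifiers. We are not aware of an earlier election procedure for mean MPNN, or of a characterisation of their power under vanishing error.

Two ideas in our election procedure come from distributed computing. One is to estimate the size of an anonymous network from averages of random numbers (Varagnolo, Pillonetto and Schenato 2014). The other is to use a rough size estimate to isolate one participant (Willard 1986). Our lower bound uses a continuous form of the rectangle property of communication protocols.

## 2 Preliminaries

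A *graph* is a finite non-empty directed graph whose nodes $u$ carry labels $\mathrm{lab}(u)$ from a fixed set $\Gamma$, consisting of all Boolean vectors of some length. Its *count vector* $x\in\mathbb N^\Gamma$ lists the number of nodes with each label, and $n=|x|=\sum_b x_b$. We write $G_x$ for the edgeless graph with count vector $x$.

A *counting property* is a family $P=(P_a)_{a\in\Gamma}$ of sets of count vectors. A pointed graph $(G,v)$ has the property if the count vector of $G$ lies in $P_{\mathrm{lab}(v)}$. No definability assumption is made on $P$.

A subset of a Euclidean space is *semialgebraic* if it is a Boolean combination of polynomial inequalities with rational coefficients. A function is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, these sets are closed under first-order definitions.

### Message Passing Neural Networks with Random Features

An MPNN $M$ is a finite sequence of layers. Each layer updates the state of a node by a feedforward neural network (FNN) with ReLU activations and rational parameters. The FNN receives the old state of the node and aggregates of the states of its in-neighbours, its out-neighbours and all nodes. An empty aggregate is $0$. In a *mean MPNN* every aggregate is an arithmetic mean. We freely use that FNN compute $\min$, $\max$ and absolute values.

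An MPNN has *$d$ random reals* if the initial state of $u$ is $(\mathrm{lab}(u),r_u)$, with the $r_u$ independent and uniform in $[0,1]^d$. It has *$d$ random bits* if the $r_u$ are uniform in $\{0,1\}^d$ instead.

### Peano Modal Logic

Formulas of $\mathrm{PML}^\top$ are built from propositions, Boolean connectives and modal formulas $\langle\top,\dots,\top\rangle_\psi(\varphi_1,\dots,\varphi_m)$. Here $\psi$ is a Boolean combination of integer polynomial inequalities. It is evaluated at the numbers of nodes of the graph that satisfy $\varphi_1,\dots,\varphi_m$. In $\mathrm{PML}^{\top,\mathcal H}$, every $\psi$ has the form $Q\le0$ with $Q$ homogeneous. We write $\deg(\varphi)$ for the largest degree occurring in $\varphi$.

A global modal formula has the same truth value at all nodes, so nesting can be removed by a case distinction (Sälzer, Bergsträßer and Lin 2026, Proposition 1). Hence the formulas of $\mathrm{PML}^\top$ amount to Boolean combinations of propositions and inequalities $Q(x)>0$, where $Q$ is an integer polynomial in the count vector. This translation does not raise the degree. The formulas of $\mathrm{PML}^{\top,\mathcal H}$ amount to the combinations in which every $Q$ is homogeneous.

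### Deciding with Error

The *verdict* of $M$ at $v$ is *accept* if the last coordinate of the final state of $v$ is positive, and *reject* otherwise. Given a property, let $\mathrm{err}(n)$ be the largest probability of a wrong verdict on a pointed graph with $n$ nodes. Then $M$ decides the property *with error $\varepsilon$* if $\mathrm{err}(n)\le\varepsilon$ for all $n$. It does so *with vanishing error* if $\mathrm{err}(n)\to0$.

## 3 Counting with Bounded Error

### Electing a Marked Node

We say that a computation *marks $w$ at height $\rho$*, where $0<\rho\le1$, if every node $u$ holds the two numbers $\rho$ and $\rho\cdot\mathbf 1[u=w]$.

**Theorem 1.** *For every $\varepsilon>0$ there are $c>0$ and a mean MPNN with three layers and one random real such that the following holds on every graph. With probability at least $1-\varepsilon$, the network marks the node with the smallest feature at a height $\rho\in[c/n^2,\,1/n^2]$.*

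*Proof.* Fix an integer $\beta\ge\max(2,10/\varepsilon)$, and let $\bar r$ be the mean of the features. The variables $\sqrt n\,|\bar r-\frac12|$ are almost surely positive. By the central limit theorem they converge in distribution to an almost surely positive limit. So there is an integer $\alpha$ such that, for every $n$, the first event below fails with probability at most $1/\beta$.

Put $\gamma=\alpha^4\beta^3$ and $J=3\beta\gamma$. Let $w$ be the node with the smallest feature, and consider the following events.

1. $1/\alpha\le\sqrt n\,|\bar r-\frac12|\le\alpha$.
2. At least $\sqrt n$ nodes have $r_u\le\beta/\sqrt n$.
3. $\frac1n\sum_u\mathrm{relu}(2\alpha^2\beta/\sqrt n-r_u)\le\gamma/n$.
4. $r_w<\beta/n$, and $r_u\ge r_w+1/(\beta n)$ for all $u\ne w$.
5. At most $2\beta\gamma$ nodes have $r_u\le2\gamma/n$.

Event 2 is certain if $\beta\ge\sqrt n$. Otherwise the number in question is binomial with mean $\beta\sqrt n$, and Chebyshev's inequality bounds the failure probability by $4/\beta$. The quantities in 3 and 5 have expectations at most $2\alpha^4\beta^2/n$ and $2\gamma$. By Markov's inequality these events fail with probability at most $2/\beta$ and $1/\beta$. The smallest feature and the first gap each exceed $y\in[0,1]$ with probability $(1-y)^n$, so 4 fails with probability at most $2/\beta$.

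All five events therefore hold with probability at least $1-10/\beta$. Assume that they do.

The first layer computes $t=2\alpha\beta|\bar r-\frac12|$ and stores $\mathrm{relu}(t-r_u)$. By 1, we have $2\beta/\sqrt n\le t\le2\alpha^2\beta/\sqrt n$.

The second layer obtains the mean $\delta$ of the stored values. By 2, 3 and 4,
$$r_w<\beta/n\le\delta\le\gamma/n .$$
Let $h=\delta/J$, so that $3h\le1/(\beta n)$. The layer stores $\mathrm{relu}(jh-r_u)$ for $j=0,\dots,2J$.

The third layer obtains the means $\sigma_j$ of these values. By $r_w<\delta$ and 5, we have $\delta/n\le\sigma_{2J}\le4\beta\gamma\delta/n$. Hence $\rho=\sigma_{2J}/(4\beta\gamma J)$ satisfies
$$\frac1{4\gamma Jn^2}\le\rho\le\frac hn\le\frac1{n^2}.$$
In the same layer, node $u$ computes
$$e_u=\max_{0\le j\le 2J}\ \min\bigl(\rho,\ \sigma_j,\ \mathrm{relu}(r_u-jh)\bigr).$$

If $jh\le r_w$ then $\sigma_j=0$, and otherwise $\mathrm{relu}(r_w-jh)=0$. Thus $e_w=0$.

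For $u\ne w$, choose $j$ with $r_w+h\le jh<r_w+2h$. Since $r_w<Jh$, we have $j\le2J$. Now $\sigma_j\ge h/n\ge\rho$, and 4 gives $r_u-jh\ge h\ge\rho$. Thus $e_u=\rho$. The network outputs $\rho$ and $\rho-e_u$. ∎

The small height of the mark is harmless, because ReLU and the mean commute with positive scaling.

**Corollary 1.** *Let $M$ be a deterministic mean MPNN for graphs with a marked node, and let $\varepsilon>0$. There is a mean MPNN with one random real and three more layers that, on every unmarked graph and with probability at least $1-\varepsilon$, reproduces all verdicts of $M$ for a uniformly random position of the mark.*

*Proof.* Apply Theorem 1, and replace every label bit $y$ by $\min(\rho,y)=\rho y$. Then run $M$ with every bias $b$ replaced by the linear term $b\rho$. By induction, each state is $\rho$ times the corresponding state of $M$. ∎

**Theorem 2.** *Let $\varphi\in\mathrm{PML}^\top$ and $\varepsilon>0$. There is a mean MPNN with $\deg(\varphi)+3$ layers and one random real that decides $\varphi$ on all graphs with error $\varepsilon$.*

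*Proof.* Let $D=\deg(\varphi)$, and suppose that the first three layers have marked $w$ at height $\rho$. If all nodes hold $y\in[0,\rho]$, one more layer can compute either of
$$\frac1n\sum_u\min\bigl(y,\mathbf 1[\mathrm{lab}(u)=b]\bigr)=\frac{yx_b}n,\qquad \frac1n\sum_u\min\bigl(y,\rho\mathbf 1[u=w]\bigr)=\frac yn .$$
Both values lie in $[0,\rho]$ again. Starting from $y=\rho$, in $D$ layers we obtain $\eta=\rho/n^D$ and the product of $\eta$ with each monomial in $x$ of degree at most $D$.

We represent *true* by $\eta$ and *false* by $0$. Since $Q(x)$ is an integer, the truth value of $Q(x)>0$ is $\min(\eta,\mathrm{relu}(\eta Q(x)))$. A label bit $y$ becomes $\min(\eta,y)$. Negation is subtraction from $\eta$, and conjunction is $\min$. ∎

When the election succeeds, the output on a positive instance is of order $n^{-\deg(\varphi)-2}$. So it is inverse polynomial, as in the marked setting.

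**Example 1.** Let $\varphi_{\mathrm{sq}}$ state that $x_{\mathrm{red}}^2\le x_{\mathrm{blue}}$. It holds for $m$ red and $m^2$ blue nodes, and fails for $m+1$ red and $m(m+1)$ blue nodes. The proportions agree, so no deterministic mean MPNN separates the two edgeless graphs. One network with five layers and a random real decides $\varphi_{\mathrm{sq}}$ with error $1/100$ on all graphs.

### Finitely Many Random Bits

The same pair of graphs shows that the random real cannot be replaced by a fixed number of bits.

**Theorem 3.** *No mean MPNN with random bits decides $\varphi_{\mathrm{sq}}$ with error $\varepsilon<1/2$.*

*Proof.* We show that the acceptance probabilities at a red node of the two edgeless graphs in Example 1 differ by $o(1)$ as $m\to\infty$.

For each of the two labels $b$, let the vector $X_b$ list how many nodes with label $b$ receive each of the first $2^d-1$ feature values. By symmetry, the acceptance probability is the expected fraction of accepted red nodes. This fraction is a semialgebraic function $F$ of the frequencies $X_b/x_b$ and the proportion of red nodes. That proportion is $1/(m+1)$ in both graphs.

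Extend $F$ by $0$ outside its domain. By the uniform monotonicity theorem (van den Dries 1998, Chapter 3), $F$ has a bounded number of monotone pieces on every axis-parallel line. As $0\le F\le1$, its variation on such lines is bounded by a constant $V$.

Add independent uniform noise from $[0,1)$ to the entries of the $X_b$, one entry at a time. Given the other entries, each entry is binomial with success probability $1/2$, and its number of trials tends to infinity in probability. Adding noise changes the conditional expectation of $F$ by at most $V$ times the largest atom of this binomial. So the total change in expectation is $o(1)$.

Let $\tilde X_b$ be the noisy vector. By the multinomial local limit theorem and Scheffé's lemma, $\sqrt{x_b}\,(\tilde X_b/x_b-2^{-d}\mathbf 1)$ converges in total variation to a fixed non-degenerate Gaussian. The two labels are independent, and the ratio of the values of $x_b$ in the two graphs tends to $1$. Hence the total variation distance between the two laws of the noisy frequencies tends to $0$. ∎

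## 4 Counting with Vanishing Error

The network of Theorem 2 depends on $\varepsilon$. We now determine when a single network can become reliable on large graphs.

**Theorem 4.** *For a counting property $P$, the following are equivalent.*

1. *$P$ agrees with a formula of $\mathrm{PML}^{\top,\mathcal H}$ on all sufficiently large pointed graphs.*
2. *A mean MPNN with one random real decides $P$ with vanishing error on all graphs.*
3. *A mean MPNN with some number of random reals decides $P$ with vanishing error on edgeless graphs.*

Clearly 2 implies 3. Lemma 1 shows that 1 implies 2, and the rest of the section shows that 3 implies 1.

### Homogeneous Constraints

Homogeneous constraints need no exact unit. Any sufficiently small positive number can represent *true*.

**Lemma 1.** *Every $\varphi\in\mathrm{PML}^{\top,\mathcal H}$ is decided with vanishing error by a mean MPNN with one random real.*

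*Proof.* Let $D=\deg(\varphi)$ and $t=|\bar r-\frac12|$. With probability tending to $1$, we have $n^{-2/3}\le t\le n^{-1/3}$, some feature is below $n^{-2/3}$, and at most $n^{3/4}$ features are below $n^{-1/3}$. Assume this, and compute
$$y_0=1,\qquad y_{i+1}=\frac1n\sum_u\min\bigl(y_i,\mathrm{relu}(t-r_u)\bigr).$$
Then $0<y_{i+1}\le y_in^{-1/4}$, so $\eta=y_{4D}$ lies in $(0,n^{-D}]$.

For homogeneous $Q$, the first averaging step in the proof of Theorem 2, iterated from $y=1$, gives $Q(x)/n^{\deg Q}$. If this number is positive, it is at least $n^{-D}$. Hence $\min(\eta,\mathrm{relu}(Q(x)/n^{\deg Q}))$ is the truth value of $Q(x)>0$. Propositions and connectives are handled as before. ∎

### Ideal Runs

Fix a mean MPNN $M$ with $L$ layers and $d$ random reals, and a label $a$ for the focus. All count vectors below have $x_a>0$.

On an edgeless graph, the state of $u$ after layer $\ell$ has the form $g_\ell(\mathrm{lab}(u),r_u,m)$. Here $m$ lists the global aggregates $m_1,\dots,m_\ell$, and $m_{\ell+1}$ is the mean of these states. For each label $b$, the map $g_\ell(b,\cdot,\cdot)$ is computed by an FNN, so it is Lipschitz.

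Consider the affine functions of $(r,m)$ that arise as the input of a neuron of this FNN, for some label and some choice of which earlier neurons are active. Let $H_\ell$ be the finite set of those that depend on $r$. Induction over the neurons gives the following.

> $(\ast)$ Fix $m$. If every $h(\cdot,m)$ with $h\in H_\ell$ has constant sign on a convex set $C$, then $g_\ell(b,\cdot,m)$ is affine on $C$. For $\ell=L$, the verdict for label $b$ is also constant on $C$.

The contribution of the nodes with label $b$ and features in $C$ to the next aggregate thus depends only on their number and the sum of their features.

Accordingly, a *cell* is a tuple $(b,C,k,s)$ consisting of a label, a non-empty open polytope $C\subseteq(0,1)^d$, a real *count* $k>0$ and a *sum* $s\in\mathbb R^d$. Let $\mu_C$ and $\Sigma_C$ be the mean and covariance of the uniform distribution on $C$. The *deviation* of the cell is
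$$\mathrm{dev}(C,k,s)=\bigl|\Sigma_C^{-1/2}(s-k\mu_C)\bigr|/\sqrt k .$$
It is invariant under affine changes of the feature coordinates.

Put $T=|\Gamma|\,2^{|H_0|+\dots+|H_L|}$. For a parameter $K\ge4$, to be fixed later, let $\kappa_t=K^{2^{T-t}}$ for $0\le t\le T$. Thus $\kappa_{t-1}=\kappa_t^2$ and $\kappa_T=K$. Given $x$, call a label $b$ *large* if $x_b\ge\kappa_0$, and *small* if $0<x_b<\kappa_0$.

A *run* for $x$ starts with a point $q_b\in[0,1]^d$ for each small label and a cell $(b,(0,1)^d,x_b,s_b)$ for each large label. For $\ell=0,\dots,L$, it takes each $h\in H_\ell$ in turn and cuts every current cell along $h(\cdot,m)=0$, in a fixed order. If $\ell<L$, it then sets
$$m_{\ell+1}=\frac1{|x|}\Bigl(\sum_{\text{cells }(b,C,k,s)}k\,g_\ell(b,s/k,m)+\sum_{b\text{ small}}x_b\,g_\ell(b,q_b,m)\Bigr).$$

A *cut* of $(b,C,k,s)$ divides $C$ into open parts $A$ and $B$, named so that $p=\mathrm{vol}(A)/\mathrm{vol}(C)\le\frac12$. In a tie, $A$ is the side where $h>0$. The cut takes a pair $(j,y)$ and replaces the cell by $(b,A,j,y)$ and $(b,B,k-j,s-y)$, omitting a cell of count $0$. A run makes at most $T$ cuts.

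If $a$ is small, the verdict of the run is that of the state $g_L(a,q_a,m)$. If $a$ is large, the run accepts if the final cells with label $a$ and accepting state $g_L(a,s/k,m)$ have total count at least $x_a/2$.

We supply the data $q_b,s_b,j,y$ in two ways.

*Collapsed runs.* Let $\lambda\in\{1,2\}$, and let $q=(q_b)$ be given. In $G_{\lambda x}$, give the feature $q_b$ to every node with small label $b$, and random features to the other nodes. Take $s_b$, $j$ and $y$ to be the actual feature sums and node counts, divided by $\lambda$. Suppose that no random feature lies on a cutting hyperplane. By $(\ast)$, the run then computes the true aggregates of $M$, and its verdict is shared by at least half of the nodes with label $a$.

*Ideal runs.* Let $\Delta=d|\Gamma|+(d+1)T$. A *seed* $z\in[0,1]^\Delta$ consists of a vector $z_b\in[0,1]^d$ for each label and a pair $(\zeta_t,z_t)\in[0,1]\times[0,1]^d$ for each $1\le t\le T$. For small labels put $q_b=z_b$. For large labels put $s_b=x_b\mu_C+\sqrt{x_b}\,\Sigma_C^{1/2}z_b$, where $C=(0,1)^d$. In the $t$-th cut, put $(j,y)=(0,0)$ if $kp<\kappa_t$, and otherwise
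$$j=kp+\zeta_t\sqrt{kp},\qquad y=j\mu_A+\sqrt j\,\Sigma_A^{1/2}z_t .$$

So in an ideal run, a region that should contain few points is empty, and every other region has typical statistics. In particular, no cut isolates a node.

**Lemma 2.** *There is $R$, depending only on $d$ and $T$, such that in every ideal run all cells present after $t$ cuts have count at least $\kappa_t$ and deviation at most $R$.*

*Proof.* Initial cells have count at least $\kappa_0$ and deviation at most $\sqrt d$. Consider the $t$-th cut, applied to a cell with $k\ge\kappa_t^2$. If $p=0$, nothing changes, so assume $p>0$.

If $kp\ge\kappa_t$, then $\kappa_t\le j\le\frac32kp\le\frac34k$, and the cell on $A$ has deviation at most $\sqrt d$. If $kp<\kappa_t$, then $j=0$ and $kp\le\sqrt k$. In both cases,
$$k-j\ge k/4\ge\kappa_t\qquad\text{and}\qquad|j-kp|\le\sqrt k .$$

It remains to bound the deviation on $B$. Choose coordinates with $\mu_C=0$ and $\Sigma_C=I$. In this position, $C$ contains the unit ball and lies in the ball of radius $d+1$ (Kannan, Lovász and Simonovits 1995, Theorem 4.1). From $p\mu_A+(1-p)\mu_B=0$ we get
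$$s-y-(k-j)\mu_B=s-(y-j\mu_A)-(j-kp)(\mu_A-\mu_B).$$
The norm of this vector is at most $\sqrt k\,\bigl(\mathrm{dev}(C,k,s)+(d+1)(\sqrt d+2)\bigr)$.

The set $B$ has at least half the volume of the unit ball and lies in the ball of radius $d+1$. So its one-dimensional marginals have densities bounded in terms of $d$. It follows that $\Sigma_B\succeq c_dI$ for some $c_d>0$.

The deviation on $B$ is therefore $O_d(\mathrm{dev}(C,k,s)+1)$. Iterating this bound $T$ times gives $R$. ∎

Ideal runs are defined for real $x$ and $K$ as well, and the set of triples $(x,K,z)$ whose ideal run accepts is semialgebraic. Indeed, there are boundedly many steps, and each polytope has boundedly many facets. Its volume, mean and covariance are semialgebraic in the coefficients of the facets, as one sees by triangulating it. The positive definite square root is first-order definable.

By Lemma 7 there is thus a number $N$, **independent of $x$ and $K$**, with the following property. Divide $[0,1]^\Delta$ into closed *grid cubes* of side $1/N$. Then for all $x$ and $K$, some grid cube is *decisive*, meaning that all its seeds give the same verdict. We fix $N$ now and choose $K$ afterwards.

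### From Ideal Runs to Actual Runs

**Lemma 3.** *There are an integer $K\ge4$ and $c_1>0$ such that the following holds for all count vectors $x$, all $\lambda\in\{1,2\}$ and all grid cubes $Z$. Let $q$ lie in the projection of $Z$ to the coordinates of the small labels. With probability at least $c_1$, the collapsed run equals an ideal run with a seed in $Z$, and no random feature lies on a cutting hyperplane.*

*Proof.* Write $f_{C,k}$ for the density of the sum of $k$ independent uniform points of $C$. Take $K_0$ and $c_0$ from Lemma 5 for deviations up to $2R$, and let $K\ge K_0$. Multiplying the count and sum of a cell by $\lambda$ multiplies its deviation by $\sqrt\lambda$. By Lemma 2, every cell of an ideal run with $\lambda k\in\mathbb N$ therefore satisfies
$$c_0\le f_{C,\lambda k}(\lambda s)\sqrt{(\lambda k)^d\det\Sigma_C}\le1/c_0. \tag{1}$$

We reveal the collapsed run step by step. We show that each step is compatible with $Z$ with conditional probability bounded below. Each step has its own seed coordinates, so these choices combine into one seed in $Z$.

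For a large label, the values of $\lambda s_b$ allowed by $Z$ form a parallelepiped of volume $(\lambda\sqrt{x_b}/N)^d\sqrt{\det\Sigma_C}$. By (1), it has probability at least $c_0N^{-d}$.

Given the initial sums, the features in different cells are independent. Within each cell they are uniformly distributed subject to their sum. By Lemma 6, this remains true after each cut if we also reveal which nodes lie on each side. That lemma holds for every sum and every hyperplane, so the hyperplane may depend on everything revealed so far. It also shows that almost surely no feature lies on the hyperplane.

Consider the $t$-th cut, and suppose that all earlier steps are compatible with $Z$. Let $(j,y)$ be an outcome allowed by $Z$ with $\lambda j\in\mathbb N$. Both the old cell and the new cell on $B$ occur in an ideal run. Also $\Sigma_C\succeq(1-p)\Sigma_B\succeq\frac12\Sigma_B$. Hence (1) gives
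$$\frac{f_{B,\lambda(k-j)}(\lambda(s-y))}{f_{C,\lambda k}(\lambda s)}\ge c_0^2\,2^{-d/2}=:c_2. \tag{2}$$

Suppose that $kp<\kappa_t$. By Lemma 6 and (2), no feature lies in $A$ with probability at least $c_2(1-p)^{\lambda k}$. Since $1-p\ge4^{-p}$ for $p\le\frac12$, this is at least $c_2\,16^{-\kappa_0}$.

Suppose that $kp\ge\kappa_t$. Consider the binomial distribution with parameters $\lambda k$ and $p$, whose variance is at least $K/2$. After standardisation, the allowed values of $\lambda j$ form a subinterval of $[0,2]$ of length at least $1/N$. By the Berry–Esseen theorem, this interval has probability at least $1/(20N)$ once $K$ is large in terms of $N$. For each allowed integer $\lambda j$, the allowed values of $\lambda y$ have mass at least $c_0N^{-d}$ under $f_{A,\lambda j}$, as for the initial sums. By Lemma 6 and (2), the cut is compatible with $Z$ with probability at least $c_0c_2N^{-d-1}/20$.

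There are at most $|\Gamma|+T$ steps. Multiplying the bounds gives $c_1$. ∎

Fix this $K$. We next remove the assumption that all nodes of a small label share one feature. Such nodes have too little influence on the aggregates to move a hyperplane towards their own features.

**Lemma 4.** *There are $c>0$ and $n_0$ such that the following holds whenever $|x|\ge n_0$ and $\lambda\in\{1,2\}$. If $Z$ is decisive for $x$, then at any given node of $G_{\lambda x}$ with label $a$, the network $M$ returns the verdict of $Z$ with probability at least $c$.*

*Proof.* Let $\omega$ denote the features of the nodes with large labels, and choose $q$ uniformly and independently of $\omega$. By Lemma 3, the pairs $(q,\omega)$ satisfying its conclusion have measure at least $c_3=c_1N^{-d|\Gamma|}$.

For $\delta>0$, call such a pair *safe* if every $q_b$ has distance more than $\delta$ from the boundary of $[0,1]^d$ and from all hyperplanes $h(\cdot,m(q,\omega))=0$ with $h\in H_0\cup\dots\cup H_L$. Here $m(q,\omega)$ denotes the aggregates of $M$ under the collapsed features.

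At most a fraction $|\Gamma|\kappa_0/|x|$ of the nodes have small labels. Since the $g_\ell$ are Lipschitz, induction on the layers gives
$$|m(q,\omega)-m(0,\omega)|=O(1/|x|),$$
uniformly in $q$ and $\omega$. Each hyperplane has a fixed normal and an offset that is affine in $m$. So for $|x|\ge n_0(\delta)$, it lies within distance $\delta$ of its position for $q=0$.

For fixed $\omega$, safety can therefore fail only if some $q_b$ lies in one of boundedly many slabs of width at most $4\delta$. These slabs do not depend on $q$, so this event has measure $O(\delta)$. Fix $\delta$ so small that the safe pairs have measure at least $c_3/2$, and let $n_0=n_0(\delta)$.

Now give all nodes independent features, and let $q_b$ be the centroid of the features of the small label $b$. Let $E$ be the event that each of these features is within distance $\delta$ of its centroid.

For $k$ points, the map $(r_1,\dots,r_k)\mapsto(q_b,r_1-q_b,\dots,r_{k-1}-q_b)$ is a linear bijection. Hence the law of $q$ restricted to $E$ has a constant positive density on the set where all $q_b$ are at distance more than $\delta$ from the boundary. Since $k<2\kappa_0$, this density is at least some $c_4>0$ independent of $x$. So with probability at least $c_3c_4/2$, the event $E$ holds and $(q,\omega)$ is safe.

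In that case $(\ast)$ applies to the ball of radius $\delta$ around each $q_b$. By induction on the layers, replacing features by their centroid changes no aggregate and no verdict. At least half of the nodes with label $a$ thus receive the verdict of $Z$. By symmetry among these nodes, we may take $c=c_3c_4/4$. ∎

*Proof of Theorem 4.* Let $M$ decide $P$ with vanishing error on edgeless graphs, and fix a label $a$. Choose $n_1\ge n_0$ such that the error is below $c$ for all sizes at least $n_1$.

Let $|x|\ge n_1$. A decisive cube exists. By Lemma 4, the verdict of every decisive cube is correct both for $x$ and for $2x$. Let $S$ be the set of real vectors $x$ for which some grid cube contains only accepting seeds. This set is semialgebraic, and
$$x\in P_a\iff2x\in P_a\iff x\in S .$$
By iteration, $x\in P_a$ if and only if $2^ix\in S$ for all large $i$.

Write $S$ as a Boolean combination of sign conditions on integer polynomials $Q$. For large $i$, the sign of $Q(2^ix)$ is the sign of the highest homogeneous component of $Q$ that does not vanish at $x$. It is $0$ if there is no such component.

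For $|x|\ge n_1$, membership in $P_a$ is therefore a Boolean combination of homogeneous inequalities. A case distinction on the label of the focus gives the required formula of $\mathrm{PML}^{\top,\mathcal H}$. ∎

**Example 2.** Consider the properties *there are at least two red nodes* and *there is exactly one more red node than blue nodes*. Each changes its truth value under doubling on arbitrarily large graphs, so neither is decidable with vanishing error. By Theorem 2, both are decidable with any fixed positive error in four layers.

**Corollary 2.** *No mean MPNN with random reals marks a node in every graph with a failure probability that tends to $0$ with $n$, whatever heights are allowed.*

*Proof.* Otherwise the proof of Theorem 2 would decide the properties of Example 2 with vanishing error. ∎

This obstruction disappears if global max aggregation is also available. With probability tending to $1$, the proof of Lemma 1 yields $\eta\in(0,n^{-2}]$, and the two largest features differ by more than $n^{-2}$. Then $\mathrm{relu}(\eta+r_u-\max_w r_w)$ marks a node at height $\eta$.

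## 5 Summary and Outlook

For global polynomial counting, random features replace the marked node at every fixed error level (Theorems 1 and 2), while a fixed number of random bits does not (Theorem 3). If the error must vanish, the decidable counting properties are exactly those of the homogeneous fragment, up to small graphs (Theorem 4).

We have not optimised the constant in Lemma 4, and the best error achievable with a given number of neurons remains open. Our lower bound also relies on piecewise linear activations and uniform features. It would be interesting to know whether Theorem 4 holds for Gaussian features, and what replaces it for smooth activations.

## A Omitted Technicalities

The first lemma is a uniform version of the classical local limit theorem, with the standard Fourier proof. For $k\ge2$, we always use the continuous version of $f_{C,k}$ given by convolution.

**Lemma 5.** *For all $d$ and $R$ there are $K_0$ and $c_0>0$ with the following property. If $C\subseteq\mathbb R^d$ is non-empty, bounded, open and convex, $k\ge K_0$ is an integer, and $\mathrm{dev}(C,k,s)\le R$, then*
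$$c_0\le f_{C,k}(s)\sqrt{k^d\det\Sigma_C}\le1/c_0 .$$

*Proof.* By affine invariance, assume $\mu_C=0$ and $\Sigma_C=I$. Then $C$ lies between the balls of radius $1$ and $d+1$. Let $\chi$ be the characteristic function of the uniform law on $C$. All constants below depend only on $d$.

This law is a mixture in which the uniform law on the unit ball has weight at least $(d+1)^{-d}$. Hence $|\chi(\xi)|\le\exp(-c\min(|\xi|^2,1))$. Plancherel's theorem gives $\int|\chi|^2=O(1)$. Bounded support gives $\chi(\xi)=1-|\xi|^2/2+O(|\xi|^3)$.

It follows that $\chi(\xi/\sqrt k)^k\to e^{-|\xi|^2/2}$ in $L^1$, uniformly in $C$. Indeed, the convergence is uniform on compact sets, and $e^{-c|\xi|^2}$ is a majorant on $|\xi|\le\sqrt k$. The integral of the absolute value over the remaining region is $O(k^{d/2}e^{-c(k-2)})$.

By Fourier inversion, $k^{d/2}f_{C,k}(\sqrt k\,y)$ converges to the standard Gaussian density, uniformly in $y$ and $C$. That density is bounded above and away from $0$ on $|y|\le R$. ∎

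For an open polytope $C$ with $s/k\in C$, let $U(C,k,s)$ be the uniform distribution on the *slice* $\{(r_1,\dots,r_k)\in C^k:\sum_ir_i=s\}$.

**Lemma 6.** *Let $k\ge2$, and draw $k$ points from $U(C,k,s)$. Let a hyperplane divide $C$ into open parts $A$ and $B$, with $p=\mathrm{vol}(A)/\mathrm{vol}(C)<1$. Let $J$ be the number of points in $A$, and let $Y$ be their sum.*

1. *Almost surely no point lies on the hyperplane.*
2. *The event $J=0$ has probability $(1-p)^kf_{B,k}(s)/f_{C,k}(s)$. Given this event, the points have law $U(B,k,s)$.*
3. *For $p>0$ and $1\le j\le k-1$, the density of $(J,Y)$ at $(j,y)$ is*
$$\binom kjp^j(1-p)^{k-j}\,f_{A,j}(y)\,\frac{f_{B,k-j}(s-y)}{f_{C,k}(s)} .$$
*Given $Y=y$ and the $j$ indices of the points in $A$, the two groups are independent, with laws $U(A,j,y)$ and $U(B,k-j,s-y)$.*

*Proof.* Parametrise the slice by any $k-1$ of the points. It becomes an open polytope of volume $\mathrm{vol}(C)^kf_{C,k}(s)$. Each point therefore has a density, which gives 1. The event $J=0$ is, up to a null set, the corresponding slice for $B$, which gives 2.

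For 3, fix the set $I$ of indices of the points in $A$. Omit a point outside $I$ from the parametrisation, and replace one point in $I$ by $y$. This change of variables preserves volume. The fibre over $y$ is the product of the slices for $(A,j,y)$ and $(B,k-j,s-y)$. Its volume is
$$\mathrm{vol}(A)^jf_{A,j}(y)\cdot\mathrm{vol}(B)^{k-j}f_{B,k-j}(s-y).$$
Apply Fubini's theorem and sum over $I$. ∎

**Lemma 7.** *For every semialgebraic $W\subseteq\mathbb R^e\times[0,1]^\Delta$ there is $N$ such that, for every $\theta\in\mathbb R^e$, membership of $(\theta,z)$ in $W$ is constant on some closed grid cube of side $1/N$.*

*Proof.* Describe $W$ by sign conditions on finitely many polynomials. For fixed $\theta$, multiply those that are not identically zero in $z$. The product is a non-zero real polynomial whose degree is at most some $D$ independent of $\theta$. It suffices to find a cube on which the product has no zero.

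The polynomials of degree at most $D$ with coefficient vector of norm $1$ form a compact set. Each has no zero on some closed dyadic subcube of $[0,1]^\Delta$, and the same cube works for all nearby polynomials. So finitely many dyadic cubes serve all of them. Let $1/N$ be their smallest side length. ∎

## References

- Abboud, R.; Ceylan, İ. İ.; Grohe, M.; Lukasiewicz, T. 2021. The surprising power of graph neural networks with random node initialization. *IJCAI*.
- Barceló, P.; Kostylev, E.; Monet, M.; Pérez, J.; Reutter, J.; Silva, J. P. 2020. The logical expressiveness of graph neural networks. *ICLR*.
- Benedikt, M.; Lu, C.-H.; Motik, B.; Tan, T. 2024. Decidability of graph neural networks via logical characterizations. *ICALP*.
- Grohe, M. 2024. The descriptive complexity of graph neural networks. *TheoretiCS* 3.
- Kannan, R.; Lovász, L.; Simonovits, M. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry* 13.
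- Nerem, R. R.; Black, M.; Vasileiou, A.; Morris, C.; Wang, Y. 2026. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809.
- Nunn, P.; Sälzer, M.; Schwarzentruber, F.; Troquard, N. 2024. A logic for reasoning about aggregate-combine graph neural networks. *IJCAI*.
- Rosenbluth, E.; Tönshoff, J.; Grohe, M. 2023. Some might say all you need is sum. *IJCAI*.
- Sälzer, M.; Bergsträßer, P.; Lin, A. W. 2026. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393.
- Sälzer, M.; Köcher, C.; Kozachinskiy, A.; Zetzsche, G.; Lin, A. W. 2026. The counting power of transformers. *ICLR*. arXiv:2505.11199.
- Sato, R.; Yamada, M.; Kashima, H. 2021. Random features strengthen graph neural networks. *SDM*.
- Schönherr, M.; Lutz, C. 2025. Logical characterizations of GNNs with mean aggregation. arXiv preprint.
- Soeteman, A.; Benedikt, M.; Grohe, M.; ten Cate, B. 2026. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882.
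- van den Dries, L. 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Varagnolo, D.; Pillonetto, G.; Schenato, L. 2014. Distributed cardinality estimation in anonymous networks. *IEEE Transactions on Automatic Control* 59.
- Willard, D. E. 1986. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM Journal on Computing* 15.
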